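\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SBM}{\mathrm{SBM}}

\title{The Bethe--Hessian under Adversarial Edge Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic block model with fixed parameters and common expected degree $d>1$, the eigenvalues below $-\epsilon$ of the Bethe--Hessians $H(\pm\sqrt d)$ count the informative directions, for every small fixed $\epsilon$. This is a theorem of Dong and McKenzie. We ask how far it extends to subgraphs chosen by an adversary. We prove that, with high probability, the least number of edge deletions that changes the count lies between $\epsilon^Cn$ and $C\epsilon^{3/2}n$, where $C$ depends only on the model. In contrast, a bounded number of insertions is enough.

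For the upper bound, we prune the boundaries of large balls according to the signs of a Gaussian test vector. For small fixed $\delta$, this creates a false outlier of size at least $c\delta^{2/3}$ with $\delta n$ deletions. For the lower bound, we enclose the deleted edges in a small subgraph whose Bethe--Hessian is almost positive semidefinite, and we show that the rest of the graph responds to this subgraph as a forest would.
\end{abstract}

\section{Introduction}

The stochastic block model (SBM) is a random graph whose edge probabilities depend on hidden vertex labels. At constant average degree, the labels can be partially recovered above the Kesten--Stigum threshold from the outliers of the nonbacktracking matrix \cite{BLM}. Saade, Krzakala and Zdeborov\'a \cite{SKZ} proposed to read the same information from a symmetric matrix indexed by the vertices.

\begin{definition}[Bethe--Hessian]
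For a graph $F$ with adjacency matrix $A_F$ and degree matrix $D_F$, and for $t\in\R$, set
\[
H(t,F):=(t^2-1)I-tA_F+D_F.
\]
\end{definition}

When all vertices have expected degree $d$, the negative outliers of $H(\pm\sqrt d,G)$ count the planted directions above the threshold. Stephan and Zhu \cite{SZ} proved this for $d\ge2$, and Dong and McKenzie \cite{DM} proved it for all $d>1$. The latter authors then located the outliers and showed that the eigenvectors give weak recovery \cite{DM2}. The range of $d$ cannot be enlarged. All of these results, however, concern an exact sample from the model.

They do not survive the insertion of edges. A clique placed on $m$ isolated vertices contributes the eigenvalue $(t-1)(t-m+2)$, so a bounded number of new edges changes the count. The sensitivity of the Bethe--Hessian to small cliques was observed numerically in \cite{JMR}, and known robust algorithms replace the matrix or process it further. Stephan and Massouli\'e \cite{SM} use a distance matrix to tolerate perturbations whose size is a small power of $n$. Ding, d'Orsi, Nasser and Steurer \cite{DDNS} tolerate a linear number of edits by convex programming. Mohanty, Raghavendra and Wu \cite{MRW} do so by truncating degrees, multiplying the Bethe--Hessian on both sides by nonbacktracking walk matrices, and trimming the result; see also \cite{HHMRS}. These works recover labels, and do not assert that the original matrix keeps its outlier count.

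Deletions are a different matter, because they cannot create a dense subgraph. They are not obviously harmless either, since each edge contributes an indefinite form to $H$. Even the deletion of edges between communities can move the recovery threshold \cite{MPW}. In this paper we show that the count of eigenvalues below $-\epsilon$ survives any $\epsilon^Cn$ deletions, and we construct $C\epsilon^{3/2}n$ deletions that change it (Theorem \ref{thm:main}). Here the model is fixed with common expected degree $d>1$, and $\epsilon$ is small and fixed. We know of no earlier result of either kind for the unmodified matrix.

The construction uses two test vectors. Deleting $\delta n$ edges moves the Rayleigh quotient of a vector with entries of comparable size by only $O(\delta)$. But a radial vector of radius $L$, of the type used for the Alon--Boppana bound, has Rayleigh quotient $O(L^{-2})$ and carries a fraction of order $1/L$ of its mass on a single sphere. Cutting branches at that sphere costs nothing, as long as the vector is cut with them. We choose the branches according to the signs of a second, Gaussian vector. This creates a cross term of order $\sqrt{\delta/L}$, which beats $L^{-2}$ once $\delta$ is a large multiple of $L^{-3}$.

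The stability proof splits the graph at a small set $U$ containing the deleted edges and the large entries of a given vector. Inside $U$, the graph can be dismantled by removing leaves and long paths. This extends the removal of pendant trees in \cite{DM}, and shows that the form is almost nonnegative there. Outside $U$, we need an almost harmonic extension of every bounded function on $U$, simultaneously for all the sets an adversary might use. We obtain it by first spreading the function over far more edges than are needed to describe $U$, and then using the randomness of those edges.

\section{Main result}

\subsection{The Stochastic Block Model}

Fix a symmetric nonnegative matrix $P\in\R^{r\times r}$ and a positive probability vector $\pi$. Let $\sigma:[n]\to[r]$ give label $a$ to $\pi_an$ vertices. In $G\sim\SBM_n(P,\pi)$, the pairs $uv$ are edges independently, with probabilities $p_{uv}=P_{\sigma(u)\sigma(v)}/n$. We always assume that $P,\pi$ do not depend on $n$ and that
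\begin{equation}\label{eq:degree}
\sum_bP_{ab}\pi_b=d>1\qquad\text{for every }a\in[r].
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $P,\pi$ and may change between lines.

\subsection{Informative eigenvalues}

The matrix $Q=P\operatorname{diag}(\pi)$ has real spectrum. Let $r_+$ be the number of its eigenvalues above $\sqrt d$, and $r_-$ the number below $-\sqrt d$. These eigenvalues are called \emph{informative}. Given $t$, we write $r_*=r_+$ if $t>0$ and $r_*=r_-$ if $t<0$.

Let $\lambda_1(t,F)\le\lambda_2(t,F)\le\cdots$ be the eigenvalues of $H(t,F)$, and let $N_\epsilon(t,F)$ count those below $-\epsilon$. The following is our only spectral input.

\begin{theorem}[{\cite[Theorem 2.1]{DM}}]\label{thm:DM}
Under \eqref{eq:degree}, there is $\epsilon_0>0$ such that for each fixed $0<\epsilon<\epsilon_0$, with high probability,
\[
N_\epsilon(\pm\sqrt d,G)=N_0(\pm(\sqrt d+\epsilon),G)=r_\pm.
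\]
\end{theorem}

\subsection{Our result}

For $S\subseteq E(G)$, let $G-S$ be the graph on $[n]$ with the edges of $S$ removed. Define the \emph{resilience} of the count by
\[
\Res^\pm_\epsilon(G):=\min\bigl\{|S|:N_\epsilon(\pm\sqrt d,G-S)\ne r_\pm\bigr\}.
\]
The set $S$ may depend on both $G$ and $\sigma$. The parameter $\pm\sqrt d$ is that of the original model.

\begin{theorem}\label{thm:main}
Under \eqref{eq:degree}, there are $C,\epsilon_1>0$ such that for each fixed $0<\epsilon<\epsilon_1$, with high probability,
\[
\epsilon^Cn\le\Res^\pm_\epsilon(G)\le C\epsilon^{3/2}n.
\]
\end{theorem}

Each inequality comes from a more detailed statement. The first is the construction.

\begin{theorem}\label{thm:attack}
Assume \eqref{eq:degree}, and fix $a,b\in[r]$ with $P_{ab}>0$ and an integer $J\ge1$. There is $\gamma_0>0$ such that the following holds for all fixed $0<\gamma<\gamma_0$ and $\sqrt d\le|t|\le\sqrt d+\gamma$. With high probability there is a set $S$ of at most $CJ\gamma^3n$ edges, each joining community $a$ to community $b$, such that
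\[
N_{\gamma^2}(t,G-S)\ge r_*+J.
\]
\end{theorem}

The second says that the negative spectrum is H\"older continuous in the fraction of deleted edges. By Theorem \ref{thm:attack}, the exponent cannot exceed $2/3$.

\begin{theorem}\label{thm:stable}
Assume \eqref{eq:degree} and let $t=\pm\sqrt d$. There are $c,\delta_0>0$ such that for each fixed $0<\delta<\delta_0$, with high probability, every $S\subseteq E(G)$ with $|S|\le\delta n$ satisfies:
\begin{enumerate}
\item[(i)] $\lambda_{r_*+1}(t,G-S)\ge-\delta^c$;
\item[(ii)] $|\lambda_i(t,G-S)-\lambda_i(t,G)|\le\delta^c$ for $i\le r_*$;
\item[(iii)] the projections onto the lowest $r_*$ eigenvectors of $H(t,G-S)$ and of $H(t,G)$ differ by at most $\delta^c$ in operator norm.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{DM} the count is also proved for $\epsilon=(\log n)^{-c}$ with $0<c<1/2$. Theorem \ref{thm:attack} shows that no such version tolerates a linear number of deletions. If $\epsilon_n\to0$, then for any fixed $\delta$ and $J$, some $\delta n$ deletions raise $N_{\epsilon_n}(\pm\sqrt d)$ to at least $r_\pm+J$. If $P_{ab}>0$ for some $a\ne b$, it is enough to delete edges between different communities.
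\end{remark}

\begin{remark}
Let $Qf=\mu f$ with $\mu$ informative, and put $x=f\circ\sigma$. By \cite[Theorem 2.2]{DM2}, with high probability the projection of $x$ onto the outlier eigenspace of the matching sign has norm at least $c_\mu\|x\|$, with $c_\mu>0$. By (iii), this overlap remains at least $c_\mu\|x\|/2$ after any $\delta n$ deletions, if $\delta$ is a small constant.
\end{remark}

\begin{remark}
We do not determine the exponent of $\epsilon$ in Theorem \ref{thm:main}. For the shifted count $N_0(\pm(\sqrt d+\epsilon))$, Theorem \ref{thm:attack} shows that $C\epsilon^3n$ deletions suffice, and we prove no lower bound.
\end{remark}

\section{Positivity on small subgraphs}

For $|t|>1$, write $\theta=1/t$ and $M(F)=H(t,F)/(t^2-1)$. Then $M(F)=I+\sum_{uv\in E(F)}h_{uv}$, where the symmetric matrix $h_{uv}$ is given by
\begin{equation}\label{eq:edge}
x^\top h_{uv}x=\frac{x_u^2+x_v^2-2tx_ux_v}{t^2-1}=\frac{(x_u-tx_v)^2}{t^2-1}-x_v^2.
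\end{equation}
In particular, if $T$ is a tree with root $o$ and parent map $v\mapsto v^-$, then
\begin{equation}\label{eq:tree}
M(T)=e_oe_o^\top+\frac1{t^2-1}\sum_{v\ne o}(e_{v^-}-te_v)(e_{v^-}-te_v)^\top.
\end{equation}
This identity underlies the harmonic extension in \cite{DM}. Tree extensions were also used in \cite{HMMP} to study the Bethe--Hessian of small subgraphs of near-Ramanujan graphs. We combine \eqref{eq:edge} with the familiar fact that very sparse graphs decompose into long paths, as in \cite{ABLT}.

\begin{lemma}\label{lem:paths}
Let $j\ge1$ be an integer. If every set of $m$ vertices of $F$ spans at most $(1+\frac1{6j})m$ edges, for every $m$, then $M(F)\succeq-t^{2-2j}I$.
\end{lemma}

\begin{proof}
We induct on the number $m$ of vertices. By \eqref{eq:edge}, removing a vertex of degree at most one does not increase the quadratic form. On a component that is a cycle, $H=(t^2+1)I-tA\succeq0$. So assume that $F$ has minimum degree at least two and no cycle component. It then has $m'>m$ edges.

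Suppressing the vertices of degree two gives a multigraph of minimum degree at least three, which has at most $3(m'-m)\le m/(2j)$ edges. Hence $F$ contains a path $v_0,\dots,v_{2j+1}$ whose inner vertices have degree two. Its ends may coincide. Write $x_i=x_{v_i}$. Removing the inner vertices lowers the form by
\begin{equation}\label{eq:ear}
\sum_{i=1}^j\frac{(x_{i-1}-tx_i)^2}{t^2-1}+\sum_{i=j+1}^{2j}\frac{(x_{i+1}-tx_i)^2}{t^2-1}+x^\top h_{v_jv_{j+1}}x.
\end{equation}
The last term is at least $-(x_j^2+x_{j+1}^2)/(|t|+1)\ge-(x_j^2+x_{j+1}^2)/2$. Since
$x_j=\theta^{j-1}x_1-\sum_{i=2}^j\theta^{j-i+1}(x_{i-1}-tx_i)$, Cauchy--Schwarz gives
\[
\frac{x_j^2}2\le t^{2-2j}x_1^2+\sum_{i=2}^j\frac{(x_{i-1}-tx_i)^2}{t^2-1}.
\]
The same holds from the other end. Thus \eqref{eq:ear} is at least $-t^{2-2j}(x_1^2+x_{2j}^2)$. This involves only removed vertices, so the induction closes.
\end{proof}

Let $B(v,j)$ be the subgraph of $G$ induced by the vertices within distance $j$ of $v$, and let $Z_j(v)$ count the vertices at distance exactly $j$. For a fixed radius $R$, put
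\[
W(v):=\max_{0\le j\le R}Z_j(v)/d^j.
\]
We use the standard local law of large numbers for the SBM; see \cite{BJR,BLM}. The vertex average of a function of a labelled ball of fixed radius, bounded by a polynomial in the size of the ball, converges in probability to its mean on the limiting multitype tree. By \eqref{eq:degree}, the shape of that tree is a Poisson$(d)$ Galton--Watson tree. Given the shape, the labels form a stationary Markov chain with kernel $Q/d$.

\begin{lemma}\label{lem:typical}
Fix $R$, $p\ge1$ and a sufficiently small $\eta>0$. With high probability:
\begin{enumerate}
\item[(a)] every set of $m\le\eta n$ vertices spans at most $(1+C/\log(1/\eta))m$ edges;
\item[(b)] $\sum_vW(v)^p\le C_pn$, where $C_p$ does not depend on $R$;
\item[(c)] $G$ has at most $dn$ edges and maximum degree at most $\log n$, and $B(v,R)$ is a tree for all but $o(n)$ vertices $v$;
\item[(d)] $I+D_F\preceq C(M(F)+CI)$ for every subgraph $F$ and all $\sqrt d\le|t|\le\sqrt d+1$.
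\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\beta\le1$ and $m\le\eta n$, a union bound shows that some $m$-set spans more than $(1+\beta)m$ edges with probability at most
\[
(en/m)^m(Cm/n)^{(1+\beta)m}\le\bigl(C'(m/n)^\beta\bigr)^m.
\]
Take $\beta=\log(2C')/\log(1/\eta)$. The $m$th term is at most $2^{-m}$ and tends to zero for fixed $m$. This proves (a).

The Galton--Watson martingale $Z_j/d^j$ is bounded in every $L^p$. So (b) follows from Doob's inequality and the local law of large numbers. Part (c) is standard.

By (c), and by (a) with one constant value of $\eta$, every $m$-set spans at most $Cm$ edges. Hence $G$ has an orientation with bounded in-degrees. Applying \eqref{eq:edge} with parameter $2t$ gives $H(2t,F)\succeq-CI$. Now (d) follows from
\[
I+D_F=2H(t,F)-H(2t,F)+(2t^2+2)I.\qedhere
\]
\end{proof}

\section{Test vectors and false outliers}\label{sec:attack}

We prove Theorem \ref{thm:attack} in this section. Choose an even integer $L$ with $1/(2\gamma)\le L\le1/\gamma$. Then $d^j\le t^{2j}\le Cd^j$ for $j\le2L$. Set
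\[
R=4L,\qquad\delta=KL^{-3},\qquad q=\delta d^{-L},
\]
where the constant $K\ge1$ is chosen later and $L\ge K$. The constants $c,C$ do not depend on $J$, $K$ or $L$. We condition on $G$, and $\E$ refers to two independent families of auxiliary variables: independent standard Gaussians $(\xi_x)_{x\in[n]}$ and independent Bernoulli$(q)$ variables $(\zeta_x)_{x\in[n]}$.

Let $\beta_j=(1-|j-L|/L)_+$. If $B(x,2L)$ is a tree, define the vector $\Omega^x$ by
\[
\Omega^x_v=\beta_j\theta^j,\qquad j=\dist(x,v).
\]
Otherwise put $\Omega^x=0$. This vector vanishes at $x$ and at distances $2L$ and beyond. At depths $1\le j\le2L$ we have $|\Omega^x_{v^-}-t\Omega^x_v|\le|\theta|^{j-1}/L$. Using \eqref{eq:tree} for the last bound, we get
\begin{equation}\label{eq:Omega}
\|\Omega^x\|^2\le2LW(x),\qquad\sum_x(\Omega^x_v)^2\le2LW(v),\qquad(\Omega^x)^\top M(G)\Omega^x\le\frac{CW(x)}L.
\end{equation}
The first test vector is
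\[
\psi:=L^{-1/2}\sum_x\xi_x\Omega^x,\qquad\text{so that}\qquad\E\psi_v^2\le2W(v).
\]

Call an oriented edge $(u,v)$ \emph{eligible} if $\sigma(u)=a$, $\sigma(v)=b$, the ball $B(u,4L)$ is a tree, and $W(u),W(v)\le\Delta_0$. Here $\Delta_0$ is a constant. Let $Z_j(u\mid v)$ count the vertices at distance $j$ from $u$ and $j+1$ from $v$.

\begin{lemma}\label{lem:gain}
If $\Delta_0$ is large enough, independently of $L$, then with high probability
\[
\sum_{(u,v)\text{ eligible}}Z_L(u\mid v)\,\E(\psi_u-t\psi_v)_+\ge cd^Ln.
\]
\end{lemma}

\begin{proof}
Suppose that $x$ is counted by $Z_j(v\mid u)$, with $L\le j\le3L/2$. Then
\[
|\Omega^x_u-t\Omega^x_v|=|\theta|^{j-1}(\beta_j-\theta^2\beta_{j+1})\ge cd^{-j/2}.
\]
So the centered Gaussian $\psi_u-t\psi_v$ has variance at least $cY$, where
$Y=L^{-1}\sum_{j=L}^{3L/2}Z_j(v\mid u)d^{-j}$.
Each summand in the lemma is therefore at least $cd^LY'\sqrt Y$, with $Y'=Z_L(u\mid v)d^{-L}$.

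In the local limit, the two sides of an edge of types $(a,b)$ are independent Galton--Watson trees. There $Y'$ has mean one, $Y$ has mean at least $1/2$, and $Y,Y',W(u),W(v)$ have all moments bounded uniformly in $L$. By H\"older's inequality, the mean of $\sqrt Y$ is at least $c$, and hence so is that of $Y'\sqrt Y$. For a large constant $\Delta_0$, the restriction $W(u),W(v)\le\Delta_0$ loses at most half of this mean. Since $P_{ab}>0$, the local law of large numbers finishes the proof.
\end{proof}

We now define the deletions. Let $S_x$ be the set of eligible $(u,v)$ with
\[
\dist(x,u)=L,\qquad\dist(x,v)=L+1,\qquad\psi_u>t\psi_v.
\]
Let $\Phi^x$ be obtained from $t^L\Omega^x$ by setting to zero all entries that are separated from $x$ by $S_x$ in the tree $B(x,2L)$. Thus $(\Phi^x_u,\Phi^x_v)=(1,0)$ for $(u,v)\in S_x$. The deleted set, with orientations forgotten, and the second test vector are
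\[
S:=\bigcup_{x:\,\zeta_x=1}S_x,\qquad\phi:=\sum_x(\zeta_x-q)\Phi^x.
\]
The centering makes different summands of $\phi$ uncorrelated given $\xi$. Put $\mu=L^{-2}/(t^2-1)$.

\begin{lemma}\label{lem:form}
With $M'=M(G-S)+\mu I$ and $L$ large in terms of $K$,
\[
\E\,\psi^\top M'\psi\le\frac{Cn}{L^2},\qquad
\E\,\phi^\top M'\phi\le\frac{C\delta n}L,\qquad
\E\,\phi^\top M'\psi\le-c\delta n.
\]
\end{lemma}

\begin{proof}
Write $\E'$ for expectation given $\xi$. For an edge $e=uv$, let $\nu_e=\sum_{x:\,e\in S_x}\zeta_x$ and $\bar\nu_e=\E'\nu_e$. These vanish unless some orientation of $e$ is eligible, which we assume. Then
\[
\bar\nu_e\le2\Delta_0\delta,\qquad0\le\nu_e-\one_{e\in S}\le\nu_e(\nu_e-1).
\]
By \eqref{eq:Omega}, the variances of $\phi_u$ and $\phi_v$ given $\xi$ are at most $C\delta L\le C$.

If $(u,v)\in S_x$, conditioning also on $\zeta_x=1$ gives $(\phi_u,\phi_v)$ the mean $(1-q,0)$ and does not increase the variances. Conditioning on two such indicators leaves the second moments bounded. Replacing $\one_{e\in S}$ by $\nu_e$ therefore gives
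\begin{align}
\E'[\one_{e\in S}\,\phi^\top h_e\phi]&=\bar\nu_e\Bigl(\frac1{t^2-1}+O(\delta L)\Bigr),\label{eq:own}\\
\E'[\one_{e\in S}\,\phi^\top h_e\psi]&=q(1-q)\sum_{x:\,e\in S_x}(\Phi^x)^\top h_e\psi+O\bigl(\delta^2(|\psi_u|+|\psi_v|)\bigr),\label{eq:cross}\\
\E'[\one_{e\in S}(\phi_u^2+\phi_v^2)]&\le C\delta.\label{eq:onS}
\end{align}

By \eqref{eq:Omega} and Lemma \ref{lem:typical}(b), $\E\,\psi^\top(M(G)+\mu I)\psi\le Cn/L^2$. The deletions change this by at most $C\delta n\le Cn/L^2$. This is the first bound.

For the second, apply \eqref{eq:tree} to the component of $x$ in $B(x,2L)-S_x$, and then restore the edges of $S_x$. This gives
\[
(\Phi^x)^\top(M(G)+\mu I)\Phi^x\le\frac{Cd^LW(x)}L+\frac{|S_x|}{t^2-1}.
\]
Since $q\sum_x|S_x|=\sum_e\bar\nu_e$, it follows that
\[
\E'\,\phi^\top(M(G)+\mu I)\phi\le\frac{C\delta n}L+\frac{\sum_e\bar\nu_e}{t^2-1}.
\]
By \eqref{eq:own}, deleting $S$ cancels the last term up to $C\delta^2Ln\le C\delta n/L$.

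Finally, $\E'\,\phi^\top(M(G)+\mu I)\psi=0$. For $e=(u,v)\in S_x$ we have $(\Phi^x)^\top h_e\psi=(\psi_u-t\psi_v)/(t^2-1)$. Summing \eqref{eq:cross} and using Lemma \ref{lem:gain} gives $\E\,\phi^\top M'\psi\le-c\delta n+C\delta^2n$.
\end{proof}

It remains to show that the resulting negative direction adds to the informative ones.

\begin{proof}[Proof of Theorem \ref{thm:attack}]
With $c,C$ from Lemma \ref{lem:form}, let $\chi=\psi+(cL/C)\phi$. Then
\[
\E\,\chi^\top M'\chi\le(C-c^2K/C)\,n/L^2\le-2n/L^2
\]
for a suitable constant $K$, which we now fix. From here on, $O(\cdot)$ may depend on $K$ and $J$, but not on $L$. We have $\E\chi=0$. For an eligible edge $e$ with endpoint $u$, the variance bounds above and \eqref{eq:onS} give
\begin{equation}\label{eq:chi}
\bP(e\in S)=O(L^{-3}),\qquad\E\chi_u^2=O(1),\qquad\E[\one_{e\in S}\chi_u^2]=O(L^{-1}).
\end{equation}
By Cauchy--Schwarz, $\E[\one_{e\notin S}\chi_u]=-\E[\one_{e\in S}\chi_u]=O(L^{-2})$.

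Take $J$ independent copies $(S^i,\chi^i)$. Put $\bar S=\bigcup_iS^i$ and
\[
\bar M=M(G-\bar S)+\mu I=(1+\mu)I+\sum_eh_e\prod_i\one_{e\notin S^i}.
\]
By independence,
\[
\E\,(\chi^i)^\top\bar M\chi^i\le-2nL^{-2}+O(nL^{-3}),\qquad
\E\,(\chi^i)^\top\bar M\chi^j=O(nL^{-4})\quad(i\ne j).
\]
Each of these forms is a sum over vertices and edges of terms that depend only on the auxiliary variables within distance $6L$. The degrees are at most $\log n$, so each form has variance $n^{1+o(1)}$. For large $L$, with probability $1-o(1)$, we obtain
\begin{equation}\label{eq:block}
\bigl((\chi^i)^\top\bar M\chi^j\bigr)_{i,j\le J}\preceq-nL^{-2}I.
\end{equation}

Let $w^1,\dots,w^{r_*}$ be the lowest orthonormal eigenvectors of $M(G)$. Their eigenvalues lie in $[-C,-c]$, and $(w^j)^\top(I+D_G)w^j\le C$. At $t=\pm\sqrt d$, this follows from Theorem \ref{thm:DM} and Lemma \ref{lem:typical}(d). Moving $t$ by at most $\gamma$ changes the form on those eigenvectors by $O(\gamma)$, since $|x^\top A_Gx|\le x^\top D_Gx$. The min--max principle and (d) then give the claim for our $t$.

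Write $\|x\|_{\bar S}^2=\sum_{uv\in\bar S}(x_u^2+x_v^2)$. By \eqref{eq:chi},
\[
\E|\bar S|\le CJ\delta n,\qquad\E\|w^j\|_{\bar S}^2=O(L^{-3}),\qquad\E\|\chi^i\|_{\bar S}^2=O(n/L).
\]
Also $\E\langle w^j,\chi^i\rangle^2=n^{o(1)}$, because $\psi$ and $\phi$ are sums of uncorrelated centered vectors supported on balls of size $n^{o(1)}$. By Markov's inequality, some outcome satisfies \eqref{eq:block}, has $|\bar S|\le4CJ\delta n$, and satisfies the other bounds without expectations.

For this outcome we use $|\sum_{e\in\bar S}x^\top h_ex'|\le C\|x\|_{\bar S}\|x'\|_{\bar S}$ to get
\[
\bigl((w^i)^\top\bar Mw^j\bigr)_{i,j\le r_*}\preceq-cI,\qquad\bigl((w^j)^\top\bar M\chi^i\bigr)^2=O(nL^{-4}).
\]
Consider the matrix of $\bar M$ on the vectors $w^j$ and $L\chi^i/\sqrt n$. Its two diagonal blocks are at most $-cI$, and its off-diagonal block is $O(1/L)$. It is negative definite for large $L$. Hence $H(t,G-\bar S)$ has at least $r_*+J$ eigenvalues below $-L^{-2}\le-\gamma^2$. Finally, $\delta\le8K\gamma^3$.
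\end{proof}

\section{Extending a function from a small set}

We turn to Theorem \ref{thm:stable}. From now on $t=\pm\sqrt d$, the constant $\delta$ is small, and the parameters of Section \ref{sec:attack} are replaced by
\[
\ell=\lfloor c_1\log(1/\delta)\rfloor,\quad\alpha=d^{-\ell},\quad L=\lfloor\alpha^{-1/12}\rfloor,\quad\Delta=L^{c_2},\quad R=L+1,\quad k=20\ell\delta n.
\]
Using Lemma \ref{lem:typical}(a), we choose $c_1>0$ so small that $\alpha\ge\delta^{1/10}$ and, with high probability,
\begin{equation}\label{eq:sparse}
\text{every set of $m\le\delta^{1/8}n$ vertices spans at most $\bigl(1+\tfrac1{6\ell}\bigr)m$ edges.}
\end{equation}
The constant $c_2>0$ is chosen in Proposition \ref{prop:extend}. Each of $1/\alpha$, $L$ and $\Delta$ is comparable to a fixed positive power of $1/\delta$. For small $\delta$ we have $\ell<L$, $\log(1/\delta)\le\Delta$ and $k/n\le\alpha^2$.

Call $v$ \emph{regular} if $B(v,R)$ is a tree and $W(v)\le\Delta$. By Lemma \ref{lem:typical}(b) with $p$ large, and by (c), at most $\delta n$ vertices are irregular.

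\begin{definition}
For $U\subseteq[n]$, let $G_U$ be $G$ with all edges inside $U$ removed. The set $U$ is \emph{closed} if the vertices within distance $\ell$ of $U$ induce a forest in $G_U$, with exactly one vertex of $U$ in each component.
\end{definition}

\begin{lemma}\label{lem:closure}
If \eqref{eq:sparse} holds, every set $X$ with $|X|\le4\delta n$ is contained in a closed set of size at most $k$.
\end{lemma}

\begin{proof}
Assume $X\ne\emptyset$ and start from $U=X$. If $U$ is not closed, some edge of $G_U$ lies outside a breadth-first forest grown from $U$ and has both ends within distance $\ell$ of $U$. Add to $U$ the two forest paths leading to these ends. This adds at most $2\ell$ vertices and increases $|E(G[U])|-|U|$ by at least one.

After $2|X|$ steps we would have $|U|\le5\ell|X|$ and $|E(G[U])|-|U|\ge|X|$, contrary to \eqref{eq:sparse}. So the process stops earlier.
\end{proof}

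If $G_U$ were a forest rooted in $U$, then \eqref{eq:tree} would give each $\phi\in\R^U$ an extension $y$ with $M(G_U)y=\phi$. (We regard $\phi$ as zero outside $U$.) The next proposition gives an approximate version, with an error that is a power of $\delta$.

\begin{proposition}\label{prop:extend}
If $c_2$ and $\delta$ are small enough, the following holds with high probability. For every closed set $U$ with $|U|\le k$ that contains all irregular vertices, and every $\phi\in[-1,1]^U$, there is $y\in\R^n$ with $y|_U=\phi$ such that $g:=M(G_U)y-\phi$ satisfies
\[
\|y\|^2\le L^2k,\qquad\|g\|^2+|\langle g,y\rangle|\le L^{-1/2}k.
\]
\end{proposition}

\begin{proof}
Write $A\lesssim B$ if $A\le C\Delta^{C_*}B$, where $C_*$ is an absolute constant. We prove the two bounds in the form $\lesssim Lk$ and $\lesssim k/L$. Taking $c_2=1/(4C_*)$ then gives the statement.

A vertex of $U$ with a neighbor outside $U$ is adjacent to a regular vertex. Hence
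\begin{equation}\label{eq:layers}
\begin{gathered}
G_U\text{ has maximum degree at most }C\Delta,\\
|\{v:\dist(v,U)=j\}|\le C\Delta d^jk\qquad(j\le\ell).
\end{gathered}
\end{equation}
It suffices to treat $\phi$ with entries in $\alpha\mathbb Z$. Indeed, changing $y$ and $\phi$ by at most $\alpha$ at each vertex of $U$ changes $y$ and $g$ by $\lesssim\alpha\sqrt k$ in norm. There are then at most $(en/k)^k(3/\alpha)^k\le\delta^{-2k}$ pairs $(U,\phi)$.

We fix one pair. We expose all of $G$ except one layer of edges, construct $y$ for a typical outcome of that layer, and then show that the true outcome is close to a typical one.

\medskip\noindent\emph{Step 1: exposure.}
Explore $G$ from $U$ to depth $\ell$. Let $B$ be the set of vertices found, $\partial$ those at depth $\ell$, and $V^+=[n]\setminus B$. Reveal also $G[B]$ and $G^+=G[V^+]$. What remains is the set $\Xi$ of edges between $\partial$ and $V^+$. These edges are still independent, with probabilities $p_{uv}\le C/n$.

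We may assume that $G_U[B]$ is a forest rooted in $U$, with layer sizes as in \eqref{eq:layers}, and that every vertex of $G^+$ is regular in $G^+$. Otherwise $U$ fails the hypotheses, whatever $\Xi$ is.

On $B$, give a vertex at depth $j$ below $x\in U$ the value $\theta^j\phi_x$. By \eqref{eq:tree}, the resulting vector $y_B$ satisfies
\[
M(G_U[B])y_B=\phi,\qquad\|y_B\|^2\lesssim Lk.
\]
Moreover $|\partial|\lesssim k/\alpha$, and $|y_u|\le\sqrt\alpha$ for $u\in\partial$.

For $v\in V^+$, define $\omega^v\in\R^{V^+}$ by $\omega^v_x=(1-j/L)_+\theta^j$, where $j=\dist_{G^+}(v,x)$. Note that $\omega^v_x=\omega^x_v$. Write $M(G^+)\omega^v=e_v+\rho^v$. At depths $1\le j\le L$ we have $\omega^v_{x^-}-t\omega^v_x=\theta^{j-1}/L$. So \eqref{eq:tree} and regularity give
\begin{equation}\label{eq:omega}
\|\omega^v\|^2\lesssim L,\qquad\|\omega^v\|_4^4\lesssim1,\qquad\|\rho^v\|^2+|\langle\rho^v,\omega^v\rangle|\lesssim1/L.
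\end{equation}

\medskip\noindent\emph{Step 2: a typical outcome.}
Expectations in this step are over $\Xi$. Define vectors on $V^+$ by
\[
f_v=\theta\sum_{u:\,uv\in\Xi}y_u,\qquad
y^+=\sum_v(f_v-\E f_v)\omega^v,\qquad
g^+=\sum_v(f_v-\E f_v)\rho^v.
\]
The $f_v$ are independent. Each is bounded by $\sqrt\alpha$ times a sum of independent indicators whose mean is $\lesssim k/(\alpha n)\le\alpha$. Therefore
\[
\|\E f\|^2\lesssim\alpha k,\qquad\Var f_v\lesssim k/n,\qquad\E f_v^4\lesssim\alpha k/n.
\]
By \eqref{eq:omega}, it follows that $\E\|g^+\|^2\lesssim k/L$ and
\[
\E(y^+_v)^2\lesssim Lk/n,\qquad\E(y_v^+)^4\lesssim(Lk/n)^2+\alpha k/n\lesssim\alpha k/n.
\]

Now condition on $uv\in\Xi$. Since $\omega^v_v=1$, this edge contributes $(1-p_{uv})\theta y_u$ to $y^+_v$, and the other contributions remain centered. So $y_v^+-\theta y_u$ has conditional second moment $\lesssim Lk/n$. As $\E|\Xi|\lesssim k/\alpha$, we get
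\[
\E\sum_{uv\in\Xi}(y_v^+-\theta y_u)^2\lesssim L\alpha k.
\]

Finally, $|\E\langle g^+,y^+\rangle|\lesssim k/L$ by \eqref{eq:omega}. This inner product is a quadratic form in the variables $f_v-\E f_v$, whose matrix has $O_\delta(1)$ nonzero entries in each row and column, each of size $O_\delta(1)$. Its variance is therefore $O_\delta(n)$.

By the inequalities of Markov and Chebyshev, there is a set $\mathcal A$ of outcomes, of probability at least $1/2$, on which
\begin{equation}\label{eq:good}
\begin{gathered}
\|y^+\|^2\lesssim Lk,\qquad\|g^+\|^2+|\langle g^+,y^+\rangle|\lesssim k/L,\\
\|f\|_4^4+\|y^+\|_4^4\lesssim\alpha k,\qquad\sum_{uv\in\Xi}(y_v^+-\theta y_u)^2\lesssim L\alpha k.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3: the union bound.}
Let $Y$ be the Hamming distance from $\Xi$ to $\mathcal A$. Its edge-exposure martingale has increments bounded by one, and its conditional variances sum to at most $\E|\Xi|$. Freedman's inequality \cite{Fre} gives
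\[
\bP(|Y-\E Y|\ge x)\le2\exp\Bigl(-\frac{x^2}{2\E|\Xi|+2x}\Bigr).
\]
Since $\bP(Y=0)\ge1/2$, for $s\ge1$ we have $Y\le C(\sqrt{s\,\E|\Xi|}+s)$ except with probability $2e^{-s}$. Take $s=3k\log(1/\delta)\lesssim k$ and sum over the pairs $(U,\phi)$. With high probability, for every pair under consideration there is $\Xi^*\in\mathcal A$ with
\begin{equation}\label{eq:near}
|\Xi\triangle\Xi^*|\lesssim k/\sqrt\alpha.
\end{equation}

\medskip\noindent\emph{Step 4: the true outcome.}
Let $f^*$, $y^+$ and $g^+$ now be computed from $\Xi^*$, while $f$ is computed from the true $\Xi$. Put $y=y_B+y^+$. For $uv\in\Xi$ with $u\in\partial$, a direct calculation from \eqref{eq:edge} gives
\[
h_{uv}y=-\theta y_ue_v+(y_v-\theta y_u)h_{uv}e_v.
\]
Since $M(G_U)=M(G_U[B])\oplus M(G^+)+\sum_{uv\in\Xi}h_{uv}$, we obtain
\begin{equation}\label{eq:residual}
g-g^+=(f^*-f)-\E f+\sum_{uv\in\Xi}(y_v-\theta y_u)h_{uv}e_v.
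\end{equation}

Let $T$ be the set of endpoints in $V^+$ of the edges in $\Xi\triangle\Xi^*$. By Cauchy--Schwarz, \eqref{eq:good} and \eqref{eq:near},
\[
\|f^*\one_T\|^2+\|y\one_T\|^2\lesssim\sqrt{|T|\alpha k}\lesssim\alpha^{1/4}k.
\]
The degree bound in \eqref{eq:layers} applies to the true $\Xi$. It gives $\|f\one_T\|^2\lesssim\alpha|T|$, and so $\|f^*-f\|^2\lesssim\alpha^{1/4}k$. It also shows that the squared norm of the last sum in \eqref{eq:residual} is
\[
\lesssim\sum_{uv\in\Xi}(y_v-\theta y_u)^2\lesssim L\alpha k+\|y\one_T\|^2+\alpha|\Xi\setminus\Xi^*|\lesssim\alpha^{1/4}k.
\]
Thus $\|g-g^+\|^2\lesssim\alpha^{1/4}k\le k/L^3$. Together with $\|y\|^2\lesssim Lk$ and \eqref{eq:good}, this gives $\|g\|^2+|\langle g,y\rangle|\lesssim k/L$.
\end{proof}

\section{Passing from the full graph to its subgraphs}

Put $\lambda_0=\epsilon_0/(4(d-1))$. We work on the intersection of the high-probability events above and two instances of Theorem \ref{thm:DM}, with $\epsilon=\epsilon_0/2$ and $\epsilon=\delta$. Then the lowest $r_*$ eigenvalues of $M(G)$ lie in $[-C,-2\lambda_0]$, and all the others are at least $-C\delta$. Let $\Pi$ be the projection onto the lowest $r_*$ eigenvectors.

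We first show that an outlier eigenvector of any subgraph has little mass on small sets. The proof is the hole-filling argument from elliptic regularity.

\begin{lemma}\label{lem:deloc}
Let $F$ be a spanning subgraph of $G$, and let $w$ be a unit eigenvector of $M(F)$ with eigenvalue $\lambda\le-\lambda_0$. Set $m(X)=\sum_{v\in X}(1+\deg_Fv)w_v^2$. Then $m([n])\le C$, and $m(X)\le\delta^c$ whenever $|X|\le\sqrt\delta\,n$.
\end{lemma}

\begin{proof}
The first claim is Lemma \ref{lem:typical}(d). Let $X_j$ be the set of vertices within distance $j$ of $X$ in $F$. By Lemma \ref{lem:typical}(b) and Cauchy--Schwarz,
\[
|X_\ell|\le Cd^\ell\sum_{v\in X}W(v)\le C\delta^{1/4-1/10}n\le\delta^{1/8}n.
\]
Let $x=w\one_{X_j}$ with $1\le j\le\ell$. Edges leaving $X_j$ contribute nonnegative terms to $x^\top M(F)x$. So Lemma \ref{lem:paths} and \eqref{eq:sparse} give $x^\top(M(F)-\lambda I)x\ge\frac12\lambda_0\|x\|^2$.

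Using Lemma \ref{lem:typical}(d) and then the eigenvector equation,
\[
m(X_{j-1})\le m(X_j)\le Cx^\top(M(F)-\lambda I)x
=\frac{Ct}{d-1}\sum_{\substack{uv\in E(F)\\u\in X_j,\ v\notin X_j}}w_uw_v.
\]
Both ends of each edge in the sum lie in $X_{j+1}\setminus X_{j-1}$. Hence the right side is at most $C(m(X_{j+1})-m(X_{j-1}))$. It follows that $m(X_{j-1})\le(1-c)m(X_{j+1})$, and iteration gives $m(X)\le Ce^{-c\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Fix $S$ with $|S|\le\delta n$, and let $V(S)$ be its set of endpoints.

\medskip\noindent\emph{Part (i).}
It is enough to show that $\psi^\top M(G-S)\psi\ge-\delta^c$ for every unit vector $\psi$ with $\Pi\psi=0$. Put $\kappa=(\delta n)^{-1/2}$. By Lemma \ref{lem:closure}, there is a closed set $U$ with $|U|\le k$ that contains $V(S)$, the irregular vertices, and all $v$ with $|\psi_v|>\kappa$. Write $x_U=x\one_U$ and define
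\[
\mathcal E(x):=x^\top M(G_U)x-\|x_U\|^2=\sum_{v\notin U}x_v^2+\sum_{uv\in E(G_U)}x^\top h_{uv}x.
\]
All deleted edges lie inside $U$. By Lemma \ref{lem:paths} and \eqref{eq:sparse},
\begin{equation}\label{eq:split}
\psi^\top M(G-S)\psi=\psi_U^\top M(G[U]-S)\psi_U+\mathcal E(\psi)\ge-d\alpha+\mathcal E(\psi).
\end{equation}

Let $\bar\psi$ be obtained by projecting each entry of $\psi$ onto $[-\sqrt d\,\kappa,\sqrt d\,\kappa]$. Only entries in $U$ change. If $u\in U$ and $v\notin U$, then $t\psi_v$ lies in this interval, so $|\bar\psi_u-t\psi_v|\le|\psi_u-t\psi_v|$. By \eqref{eq:edge}, $\mathcal E(\psi)\ge\mathcal E(\bar\psi)$.

Apply Proposition \ref{prop:extend} to $\bar\psi_U/(\sqrt d\,\kappa)$ and rescale. Since $\kappa^2k=20\ell$, we get $y$ with $y_U=\bar\psi_U$ such that $g=M(G_U)y-y_U$ satisfies
\begin{equation}\label{eq:scaled}
\|y\|^2\le C\ell L^2,\qquad\|g\|^2+|\langle g,y\rangle|\le C\ell L^{-1/2}\le\delta^c.
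\end{equation}
The vector $z=\bar\psi-y$ vanishes on $U$, so $\mathcal E(z)=z^\top M(G)z$. The matrix of $\mathcal E$ sends $y$ to $g$. Therefore
\begin{equation}\label{eq:outer}
\begin{aligned}
\mathcal E(\bar\psi)&=z^\top M(G)z+2\langle g,\bar\psi\rangle-\langle g,y\rangle\\
&\ge-C\delta\|z\|^2-C\|\Pi z\|^2-2\|g\|-|\langle g,y\rangle|.
\end{aligned}
\end{equation}
Here $\delta\|z\|^2\le C\delta\ell L^2\le\sqrt\delta$.

It remains to bound $\Pi z$. Let $w$ be a unit eigenvector of $M(G)$ in the range of $\Pi$, with eigenvalue $\lambda$, and let $m$ be as in Lemma \ref{lem:deloc}. Since $\Pi\psi=0$,
\[
|\langle w,\bar\psi\rangle|=|\langle w,\bar\psi-\psi\rangle|\le\sqrt{m(U)}.
\]
Next, $\lambda\langle w,y\rangle=\langle w,M(G)y\rangle=\langle w,g\rangle+w_U^\top M(G[U])y_U$. The set $U$ spans at most $2k$ edges, and $|y_u|\le\sqrt d\,\kappa$ on $U$. So the last term is at most $C\sqrt{\ell\,m(U)}$ in absolute value.

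As $k\le\sqrt\delta\,n$, Lemma \ref{lem:deloc} gives $m(U)\le\delta^c$. Hence $\|\Pi z\|\le\delta^c$, for a smaller $c$. Combining this with \eqref{eq:split}--\eqref{eq:outer} proves (i).

\medskip\noindent\emph{Part (ii).}
Assume $r_*\ge1$, and let $\{F,F'\}=\{G,G-S\}$. Suppose that the lowest $r_*$ eigenvalues of $M(F)$ are at most $-\lambda_0$, with orthonormal eigenvectors $w^i$. Let $x^i$ be $w^i$ with its entries on $V(S)$ set to zero.

The form $M(F)$ is bounded in absolute value by $C(I+D_F)$. So Lemma \ref{lem:deloc} gives $\|x^i-w^i\|\le\delta^c$ and
\begin{equation}\label{eq:transfer}
(x^i)^\top H(t,F')x^j=(x^i)^\top H(t,F)x^j=\lambda_i(t,F)\one_{i=j}+O(\delta^c).
\end{equation}
By the min--max principle, $\lambda_i(t,F')\le\lambda_i(t,F)+O(\delta^c)$ for $i\le r_*$. We apply this first with $F=G$. The conclusion shows that the hypothesis also holds for $F=G-S$, which gives the reverse inequality.

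\medskip\noindent\emph{Part (iii).}
Let $\widetilde\Pi$ be the projection onto the span of the vectors $x^i$ obtained from $F=G$. Then $\|\widetilde\Pi-\Pi\|=O(\delta^c)$. Write $\lambda_i'=\lambda_i(t,G-S)$, and let $\Pi'$ be the projection onto the lowest $r_*$ eigenvectors of $H(t,G-S)$. Expanding the trace in an eigenbasis gives
\[
\tfrac12(\lambda'_{r_*+1}-\lambda'_{r_*})\,\|\widetilde\Pi-\Pi'\|_{\mathrm{HS}}^2
\le\tr\bigl(\widetilde\Pi H(t,G-S)\bigr)-\sum_{i\le r_*}\lambda_i'.
\]
The right side is $O(\delta^c)$ by \eqref{eq:transfer} and (ii). The gap on the left is at least $\epsilon_0/4$ by (i) and (ii). Decreasing $c$ and $\delta_0$ absorbs all constants.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:attack} with $t=\pm\sqrt d$, $\gamma=\sqrt\epsilon$ and $J=1$.

For the lower bound, take $c$ from Theorem \ref{thm:stable} and put $\delta=\epsilon^{1/c}$. If $\epsilon$ is small, then with high probability every $S$ with $|S|\le\delta n$ satisfies
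\[
\lambda_{r_*+1}(t,G-S)\ge-\epsilon,\qquad\lambda_i(t,G-S)\le-\epsilon_0/2+\epsilon<-\epsilon\quad(i\le r_*).
\]
Thus $N_\epsilon(t,G-S)=r_*$ for all such $S$, and $\Res^\pm_\epsilon(G)\ge\epsilon^{1/c}n$.
\end{proof}

\end{document}
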